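# EXACT RATES OF CONCENTRATION FOR RANDOM OBSERVATION PROCESSES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and summary

Suppose that an observation taken at a level $x\in[0,1)$ has an unknown distribution $F_x$ with mean $M(x)$, and that a solution of $M(x)=a$ is sought. Throughout, the variances of the $F_x$ are bounded by an unknown constant. The recursion of Robbins and Monro [14],
$$x_{n+1}=x_n+a_n(a-y_n),\tag{1}$$
relies on $M-a$ changing its sign once. With a positive slope at the root and suitable steps, its almost sure error has order $(\log\log n/n)^{1/2}$; see Lai and Robbins [12].

Yamazoe [15] proposed instead to draw the next level from a distribution $\beta_n$ computed from the first $n$ observations. For a particular choice of $\beta_n$ he proved that $\beta_n(E)\to1$ with probability one for every neighbourhood $E$ of the roots. His Theorem 1 treats one root with a change of sign, and his Theorem 2 finitely many roots. Both require a Lipschitz condition at the roots and separation from $a$ elsewhere, and neither gives a rate.

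We determine how fast $E$ can be made to shrink. A nonincreasing positive sequence $r_n\to0$ is called *attainable* on a class of models if a single process satisfies
$$\beta_n\{x;\ |M(x)-a|>r_n\}\to0\qquad\text{with probability one}\tag{2}$$
in every model of the class. The process may depend on the class and on $\{r_n\}$. Under Yamazoe's hypotheses, (2) implies his conclusion. The results are as follows.

**I.** Under the hypotheses of his Theorem 1, $\{r_n\}$ is attainable if and only if $nr_n^2/\log n\to\infty$.

**II.** Under those of his Theorem 2, it is attainable if and only if $\liminf nr_n^3>0$. Here all his conditions on $M$ may be replaced by one: the measure of $\{|M-a|\le\varepsilon\}$ is at least a constant multiple of $\varepsilon$ for small $\varepsilon$.

**III.** Let $M$ be merely measurable, and let the measure of $\{|M-a|\le2^{-j}\}$ have the order of a given sequence $g_j$ satisfying the regularity condition (5). Then $\{r_n\}$ is attainable if and only if
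$$\sum_j\exp(-c\,n_j/T_j)<\infty\qquad\text{for every }c>0,\tag{3}$$
where $n_j=\min\{n;\ r_n<2^{-j}\}$ and $T_j$ is given explicitly by (6). For $g_j=2^{-\alpha j}$ the threshold is
$$\rho_\alpha(n)=\begin{cases}(\log\log n/n)^{1/2},&0<\alpha<2,\\ (\log n/n)^{1/2}\log\log n,&\alpha=2,\\ (\log\log n/n)^{1/\alpha},&\alpha>2.\end{cases}\tag{4}$$
One process, independent of $\alpha$, comes within any prescribed factor $\omega_n\to\infty$ of it.

**IV.** On the classes of III, no sequence of point estimates $\hat x_n$ satisfies $|M(\hat x_n)-a|=o\{(\log\log n/n)^{1/2}\log\log\log n\}$ almost surely in every model. For $\alpha<2$, therefore, a distribution $\beta_n$ can concentrate strictly faster than any point estimate converges.

For one change of sign, rates near $n^{-1/2}$ have been obtained by bisection; see Frazier, Henderson and Waeber [7]. Yu, Banerjee and Ritov [17] obtain $(\log^3n/n)^{1/2}$ at a simple root, with fixed confidence and a known sub-Gaussian bound. Devroye [5] proved consistency of global random search with noise, and Zhou and Spall [18] give almost sure rates for blind random search. The closest result to III is that of Carpentier and Valko [3] on the maximum over infinitely many arms. They find, in probability, the rate $n^{-1/2}$ for $\alpha<2$, and $n^{-1/\alpha}$ up to logarithmic factors for $\alpha\ge2$. I know of no earlier necessary and sufficient condition for (2).

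Several devices are borrowed. The backtracking walk and the information bound in I follow Feige et al. [6] and Karp and Kleinberg [10]. The hidden dip in II is familiar from Kleinberg [11], and medians of means come from [13]. The entropy in $T_j$, and the matching allocation of errors among scales, were introduced for finitely many arms by Chen and Li [4]; for their conjecture see [1] and [16]. Moving thresholds are due to Grossman and Moshkovitz [9], and the slowly drifting alternative in IV to Gong and Sellke [8]. The lower bounds here need further arguments, because one fixed function must defeat the process at infinitely many stages.

## 2. Notations and formulation

A *model* is a family $\{F_x;\ 0\le x<1\}$, measurable in $x$, whose variances are at most some $V<\infty$. With $\lambda$ denoting Lebesgue measure, put
$$\Delta(x)=|M(x)-a|,\qquad G_0=1,\qquad G_j=\lambda\{\Delta\le2^{-j}\}\quad(j\ge1).$$

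Let $U=(U_1,U_2,\dots)$ be independent uniform variables. A *process* chooses $X_{n+1}$ as a measurable function of $U_1,\dots,U_{n+1},Y_1,\dots,Y_n$, and then observes $Y_{n+1}$ with conditional law $F_{X_{n+1}}$. We denote by $\beta_n$ the law of $X_{n+1}$ given $U_i,Y_i$, $i\le n$.

The following classes of models are considered.

- $\mathcal M_2$: the equation $M=a$ has roots $x_1,\dots,x_p$, $1\le p<\infty$, and $M-a$ has constant sign on each remaining interval. Further, $\Delta$ is bounded away from zero outside every neighbourhood of the roots, and $\Delta(x)=O(|x-x_i|)$ as $x\to x_i$.
- $\mathcal M_1$: the members of $\mathcal M_2$ with one root $x_0$ and $(M(x)-a)(x-x_0)>0$ for $x\ne x_0$.
- $\mathcal M_3$: all models with $\liminf2^jG_j>0$.

Thus $\mathcal M_1\subset\mathcal M_2\subset\mathcal M_3$, and $\mathcal M_1,\mathcal M_2$ are the classes of Theorems 1 and 2 of [15].

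A *profile* is a sequence $1=g_0\ge g_1\ge\dots>0$ such that, for some integer $K\ge2$,
$$g_j\le Kg_{j+1},\qquad g_{j+K}\le g_j/2\qquad(j\ge0).\tag{5}$$
The class $\mathcal M(g)$ consists of all models for which $G_j/g_j$ is bounded away from $0$ and $\infty$. Put $H_j=4^jg_j$, $S_{L,J}=H_L+\dots+H_J$, and
$$\mathcal E_{L,J}=\sum_{j=L}^JH_j\log\frac{eS_{L,J}}{H_j},\qquad T_J=\frac{\mathcal E_{0,J}}{g_J}.\tag{6}$$

A *search of order $J$* is a sequential experiment which returns a finite list of levels. Let $\zeta_J\ge1$ be its number of observations. Let $\phi_J$ be the proportion of the list with $\Delta>4\cdot2^{-J}$, with $\phi_J=1$ for an empty list. We use two kinds of search, each with an integer parameter $m\ge1$.

*The walk.* Starting from $[0,1)$, make $20J$ steps on the tree of half-open dyadic intervals. At each step examine the end points and the midpoint of the current interval. An examined point receives $m4^J$ new observations and gets the sign $+$ if their mean exceeds $a$, and $-$ otherwise. The points $0$ and $1$ are not examined and have the signs $-$ and $+$. If the left end is $+$ or the right end is $-$, move to the parent. Otherwise move to the left half if the midpoint is $+$, and to the right half if it is $-$. Finally give each examined point, counted with repetitions, $m4^J$ new observations, and list it if their mean is within $2^{1-J}$ of $a$.

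*The trials.* A *test* $(l,s,h)$ at $x$ takes $2l-1$ groups of $s$ new observations. Let $Z$ be the median of the distances from the group means to $a$. The test is passed if $Z\le h$. Chebyshev's inequality and $\binom{2l-1}{l}\le4^l$ give
$$P(|Z-\Delta(x)|\ge\varepsilon)\le\{4V/(s\varepsilon^2)\}^l.\tag{7}$$
Let $l_0,\dots,l_J$ be positive integers with
$$\sum_je^{-l_j}\le2,\qquad l_{j+1}\le\Lambda l_j,\tag{8}$$
where $\Lambda\ge1$ does not depend on $J$. A *trial* draws $x$ uniformly, and independently $v\in\{1,\dots,m\}$ with $P(v\ge i)=2^{1-i}$. It then applies in order

- the screening tests $(l_j,\ v4^j,\ 2^{1-j})$, $j=0,\dots,J$;
- the confirming tests $(2,\ v2^k4^J,\ (3-1/k)2^{-J})$, $k=1,\dots,m$.

The trial stops at the first failure, and *accepts* $x$ if there is none. The search repeats independent trials until $R$ levels have been accepted, and lists these.

For the lower bounds on $\mathcal M(g)$ we take $a=0$ and $F_x=N(M(x),\sigma^2)$, where $\sigma^2\ge4K$ is an integer. Put
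$$\Theta_j=\{\theta;\ 2^{-j-1}<|\theta|\le2^{-j}\},\qquad p_j=g_j/\sigma^2.$$
Divide $[0,1)$ into $N$ equal cells. A *background* is a function constant on each cell, with absolute values in $(2^{-L},1]$. A *planting* $(L,L',N)$ acts independently on each cell: with probability $p_j$, $L\le j<L'$, its value is replaced by a uniform point of $\Theta_j$, and otherwise it is kept. We write $\theta_i$ for the resulting value of $M$ on cell $i$, and $\xi_{i1},\xi_{i2},\dots$ for the successive observations in that cell.

## 3. Lemmas

Constants $C$ may change from line to line, and never depend on $J$, $m$ or $n$.

**LEMMA 1.** *For every profile,*
$$\sum_{i\ge j}g_i\le2Kg_j,\qquad4^J\le T_J\le T_{J+1}\le8KT_J,\qquad T_{J+K}\ge2T_J.\tag{9}$$
*There is a $C_0$, depending only on $g$, such that for each $L\ge1$ and all sufficiently large $J$,*
$$1+\mathcal E_{L,J-2}\ge\mathcal E_{0,J}/C_0.\tag{10}$$

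PROOF. We have $S_{L,J}\le\mathcal E_{L,J}$, and $\mathcal E_{0,J}$ increases with $J$. Since $S_{0,J+1}\le5S_{0,J}$ and $y\log(eS/y)\le S$,
$$\mathcal E_{0,J+1}\le\mathcal E_{0,J}+S_{0,J}\log5+S_{0,J+1}\le8\mathcal E_{0,J}.$$
With (5) this gives (9). If $\mathcal E_{0,J}$ is bounded, (10) is trivial. Otherwise it follows from
$$\mathcal E_{0,J}\le\mathcal E_{0,L-1}+\mathcal E_{L,J}+S_{0,J}\log2\le2\mathcal E_{0,L-1}+2\mathcal E_{L,J}.\qquad\square$$

**LEMMA 2.** *Let a search of each order $J\ge1$ be given. Suppose that in every model of a class, and for every $\varepsilon>0$,*
$$\sum_JP(\zeta_J>\varepsilon n_{J-3}\ \text{ or }\ \phi_J>\varepsilon)<\infty.\tag{11}$$
*Then $\{r_n\}$ is attainable on the class.*

PROOF. Put $d_J=n_{J-3}$, so that $r_n\ge4\cdot2^{-J}$ for $n<d_{J+1}$. Let $J_1<J_2<\cdots$ be the indices with $\lfloor\log_2d_J\rfloor<\lfloor\log_2d_{J+1}\rfloor$, and put $D_i=d_{J_i}$. Then $D_1+\dots+D_i\le4D_i$ and $d_{J_i+1}>D_{i+1}/2$.

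Carry out the searches of orders $J_1,J_2,\dots$ in turn. The $i$th is cut off, with an empty list, if it needs more than $D_i$ observations. While it is in progress, stage $n+1$ is given to it with probability $\gamma_n=\min(1,n/D_i)$, by comparing $\gamma_n$ with a new uniform variable. Otherwise the level is drawn uniformly from the latest nonempty list, initially $\{0\}$, and the response is ignored.

By (11) and the Borel–Cantelli lemma, almost surely $\phi_{J_i}\to0$ and the first $i$ searches together use $o(D_i)$ observations. Fix $\varepsilon\in(0,1)$. If the $i$th search is unfinished at stage $2\varepsilon D_i$, then $\gamma_n\ge\varepsilon$ for $\varepsilon D_i\le n\le2\varepsilon D_i$. For large $i$, the strong law then shows that these searches have received at least $\varepsilon^2D_i/2$ observations, which is impossible.

Hence the $i$th search ends at a stage $o(D_i)$. During the $(i+1)$th we therefore have $\gamma_n=o(1)$ and, for large $i$, $n<d_{J_i+1}$. Thus $\beta_n\{\Delta>r_n\}\le\gamma_n+\phi_{J_i}\to0$. $\square$

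**LEMMA 3.** *The walk has $\zeta_J\le120Jm4^J$. If $m=m_J\to\infty$, then in every model of $\mathcal M_1$ and for every $\varepsilon\in(0,1)$, we have $P(\phi_J>\varepsilon)\le2e^{-J}$ for large $J$.*

PROOF. The first assertion is clear. Call a point *near* if $\Delta\le2^{-J}$. Let $B$ be the dyadic interval of length $4^{-J}$ containing $x_0$. For large $J$ all its points are near. Call a step *faulty* if an examined point which is not near gets the wrong sign. This has conditional probability at most $3V/m$. So the probability of $J$ or more faulty steps is at most $2^{20J}(3V/m)^J\le e^{-J}$.

Consider the distance in the tree from the current interval to the set of dyadic subintervals of $B$. It starts at $2J$ and changes by at most one at each step. A step which is not faulty and examines no near point reduces it by one. Indeed, the current interval is then not contained in $B$. The walk moves to the half containing $x_0$ if the interval contains $x_0$, and to the parent otherwise.

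As the distance is nonnegative, at least $9J$ of the $20J$ steps are of other kinds. Outside an event of probability $e^{-J}$, at least $8J$ near points are therefore examined.

In the final phase, the probability that $\varepsilon J$ or more means err by more than $2^{-J}$ is at most $2^{60J}(V/m)^{\varepsilon J}\le e^{-J}$. Outside both events the list has at least $7J$ entries, and fewer than $\varepsilon J$ of them have $\Delta>3\cdot2^{-J}$. $\square$

**LEMMA 4.** *Suppose that $G_J>0$, and put $\bar T_J=G_J^{-1}\sum_{j=0}^J4^jG_jl_j$. For $m\ge m_0$ the following hold, with $m_0$ and $C$ depending only on $V$ and $\Lambda$.*

(i) *A trial uses at most $Cm(\bar T_J+2^m4^J)$ observations. The expected number of observations up to the first acceptance is at most $C(\bar T_J+m2^m4^J)$.*

(ii) *For each $A\ge2$, an accepted level has $\Delta>4\cdot2^{-J}$ with probability at most $C_A4^{-m}\sum_{i=0}^JA^{i-J}G_i/G_J$, where $C_A$ depends also on $A$.*

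PROOF. Suppose that $\Delta(x)\le2^{-J}$. By (7) and (8), the probability of failing some test is at most
$$\sum_j(4V/v)^{l_j}+\sum_k(4V/(v2^k))^2,$$
which is at most $1/2$ once $v\ge v_0(V)$. Taking $m_0=v_0$, we obtain $P(\text{accept})\ge G_J/C$.

Let $i$ be the largest index in $\{1,\dots,J\}$ with $\Delta(x)\le2^{-i}$, or $i=0$ if there is none. If $i<J$, then $\Delta(x)>2^{-i-1}$. By (7), a screening test $j\ge i+3$ is then passed with probability at most $\min(1,64V4^{i-j})$. Products of these bounds decrease faster than any geometric sequence. Hence, whatever the value of $v$, test $j$ is reached with probability at most
$$q_j=C_A\sum_{i=0}^jA^{i-j}G_i.\tag{12}$$
Take $A=8\Lambda$. By (8), $\sum_j4^jl_jq_j\le CG_J\bar T_J$. Since $Ev\le2$, the expected cost of screening is at most $CG_J\bar T_J$.

The confirming tests are reached with probability at most $q_J$, and the first $k$ of them cost at most $6v2^k4^J$. Suppose that test $k-1$ is passed and test $k$ is failed. Their thresholds differ by at least $2^{-J}k^{-2}$, so one of the two medians errs by at least half this amount. By (7), this has probability at most $Ck^84^{-k}$, uniformly in $x$ and $v$. The expected cost of confirmations ending in failure is thus at most $C4^Jq_J\le CG_J\bar T_J$.

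A successful confirmation costs at most $6m2^m4^J$. Wald's identity gives the second part of (i), and the first part follows from $\sum4^jl_j\le\bar T_J$.

Finally, a level with $\Delta>4\cdot2^{-J}$ passes the last test with probability at most $(4V/2^m)^2$. Multiplying by $q_J$ and dividing by $P(\text{accept})$ gives (ii). $\square$

**LEMMA 5.** *In a model of $\mathcal M(g)$, suppose that $\bar T_J=O(T_J)$ and $m=m_J\to\infty$. For every $\varepsilon>0$ and large $J$, the search with $R=R_J$ acceptances satisfies*
$$P(\zeta_J>4^mRT_J\ \text{ or }\ \phi_J>\varepsilon)\le2e^{-R}.$$

PROOF. Both quantities in Lemma 4(i) are at most $b=Cm2^mT_J$. Divide an infinite sequence of trials into consecutive groups, closing a group with the first trial that brings its cost to $2b$ or more. The groups are independent and identically distributed. Each costs at most $3b$ and, by Markov's inequality, contains an acceptance with probability at least $1/2$. By Hoeffding's inequality, $8R$ groups contain $R$ acceptances except with probability $e^{-R}$. Also $24Rb\le4^mRT_J$ for large $J$.

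The accepted levels are independent. Lemma 4(ii) with $A=2K$ gives $P(\phi_J>\varepsilon)\le2^R(C4^{-m})^{\varepsilon R}\le e^{-R}$. $\square$

We turn to the lower bounds. Let $\xi_1,\xi_2,\dots$ be independent $N(\theta,\sigma^2)$ variables given $\theta$. If $\theta$ has a symmetric law $\mu$, the density of the first $t$ terms relative to the case $\theta=0$ is
$$\int\cosh\{\theta(\xi_1+\dots+\xi_t)/\sigma^2\}\,e^{-t\theta^2/(2\sigma^2)}\,d\mu(\theta).\tag{13}$$
Write $P_j$ for the law of the sequence when $\mu$ is uniform on $\Theta_j$, and put $t_j=\sigma^24^j$.

**LEMMA 6.** *Let $P_*$ correspond to a symmetric law on $|\theta|\le2^{-J-1}$. Let $\tau\le t_J$ be a stopping time, which may also depend on an independent random element. Then for $0\le L\le J$,*
$$\sum_{j=L}^Jp_jE_j\tau\ge\tfrac1{10}P_*(\tau=t_J)\,\mathcal E_{L,J}.$$

PROOF. Put $s_j=P_*(\tau\ge t_j)$ and $u_j=E_*(t_j/\tau;\ \tau\ge t_j)$. We may assume that $s_J>0$.

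Condition on the independent element and the first $t_j$ terms, on the event $\tau\ge t_j$. Fix $\theta\in\Theta_j$ and $|\theta'|\le2^{-J-1}$. Let $\ell$ be the log likelihood ratio of $\theta$ against $\theta'$ for the terms numbered $t_j+1,\dots,\tau$. Wald's identity gives $E_\theta\ell\le2E_\theta(\tau/t_j-1)$. By Jensen's inequality,
$$E_{\theta'}(t_j/\tau)=E_\theta\exp\{-\ell-\log(\tau/t_j)\}\ge\exp\{-3E_\theta(\tau/t_j-1)\}.$$
Average over the posterior law of $\theta'$ under $P_*$ and that of $\theta$ under $P_j$, and use Jensen's inequality again. If $y$ is the conditional $P_*$-mean of $t_j/\tau$, we find that the conditional $P_j$-mean of $\tau$ is at least $(t_j/3)\log(e/y)$.

By (13), $P_j\ge e^{-1/2}P_*$ on the first $t_j$ terms. Integration and the convexity of $-\log$ therefore give
$$E_j\tau\ge\tfrac15t_js_j\log(es_j/u_j)\ge\tfrac15t_js_J\log(e/w_j),\qquad w_j=u_js_J/s_j^2\le1.\tag{14}$$
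The second inequality uses $\ell'+\log z\le z\ell'$ for $\ell',z\ge1$.

With $s_{J+1}=0$ we have $u_j\le\sum_{i=j}^J4^{j-i}(s_i-s_{i+1})$. Hence
$$\sum_{j=L}^Jw_j\le\frac43s_J\sum_{i=L}^J\frac{s_i-s_{i+1}}{s_i^2}\le\frac43s_J\left\{\sum_{i=L}^{J-1}\Big(\frac1{s_{i+1}}-\frac1{s_i}\Big)+\frac1{s_J}\right\}\le\frac83<e.$$
By Jensen's inequality, $\sum H_j\log(e/w_j)\ge\sum H_j\log(S_{L,J}/H_j)$. The left side is also at least $S_{L,J}$, and hence at least $\mathcal E_{L,J}/2$. Since $p_jt_j=H_j$, the lemma follows from (14). $\square$

In the next two lemmas a process is fixed, and $\pi_n$ is any distribution on $[0,1)$ determined measurably by $U,Y_1,\dots,Y_n$.

**LEMMA 7.** *Fix $\sigma^2$ and $c_0>0$. Suppose that for each $L\ge1$ there is a finite set of integers $\mathcal J\subset[L+2,\infty)$ with the following property. For all $L'>2\max\mathcal J$, all $N$ and all backgrounds, the planted model satisfies*
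$$P\Big(\bigcup_{J\in\mathcal J}W_J\Big)\ge\frac12,\qquad W_J=\big\{\pi_{n_J}\{|M|>2^{-J}\}\ge c_0\big\}.\tag{15}$$
*Then in some model of $\mathcal M(g)$, with positive probability, $\pi_n\{\Delta>r_n\}$ does not tend to zero.*

PROOF. Start with $M_0\equiv1$ and $L_1=1$. Obtain $M_k$ from $M_{k-1}$ by an independent planting $(L_k,L_{k+1},N_k)$, with the following deterministic choices.

Let $\mathcal J_k$ be the set belonging to $L_k$, and let $\nu_k=\max_{J\in\mathcal J_k}n_J$. Choose $L_{k+1}>2\max\mathcal J_k$ so large that $\delta_k=\sum_{j\ge L_{k+1}}p_j$ satisfies
$$(\nu_k+2\,\#\mathcal J_k/c_0)\,\delta_k\le1/4.$$
Choose $N_k$ to be a large multiple of $N_{k-1}$, with $N_0=1$. By the law of large numbers we can ensure that, with probability at least $1-2^{-k}$, for each $L_k\le j<L_{k+1}$ the cells receiving values in $\Theta_j$ have total length between $p_j/2$ and $2p_j$.

A planting never increases the absolute value. The limit $M=\lim M_k$ exists everywhere, being $0$ at points changed infinitely often. Almost surely, for all large $j$,
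$$p_j/2\le\lambda\{|M|\le2^{-j}\}\le2\sum_{i\ge j}p_i.$$
By (9), the limiting model belongs to $\mathcal M(g)$ almost surely.

Run the process on $M_k$ and on $M$ with the same $U$ and the same errors. The later plantings are independent of the first run, and change any given point with probability at most $\delta_k$. So the runs agree up to stage $\nu_k$ except with probability $\nu_k\delta_k$. In the first run, Markov's inequality gives $\pi_{n_J}\{M\ne M_k\}\le c_0/2$ for all $J\in\mathcal J_k$, except with probability $2\,\#\mathcal J_k\,\delta_k/c_0$.

By (15), with probability at least $1/4$ the run on $M$ has $\pi_n\{|M|>r_n\}\ge c_0/2$ for some $n\ge n_{L_k}$. This happens for infinitely many $k$ with probability at least $1/4$. Fubini's theorem supplies the required model. $\square$

**LEMMA 8.** *If the series in (3) diverges for some $c>0$, then the hypothesis of Lemma 7 holds with $c_0=1/(6K)$ and all sufficiently large $\sigma^2$.*

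PROOF. Put $z_j=n_j/T_j$ and $\psi=1/(3K)$, and fix $L$.

*Choice of $\mathcal J$.* Say that $i$ and $j$ conflict if $|i-j|<K(1+\max(z_i,z_j))$. Take a finite interval of indices, all at least $L+2$ and large enough for (10). Go through it in increasing order of $z_j$, selecting each index that conflicts with none already selected. Every $i$ in the interval then conflicts with a selected $J$, possibly itself, having $z_J\le z_i$. For this $J$,
$$z_i\ge\tfrac12z_J+\tfrac12(|i-J|/K-1).$$
Hence the sum of $e^{-cz_i}$ over the interval is at most a constant, depending on $c$ and $K$, times the sum of $e^{-cz_J/2}$ over the selected set $\mathcal J$. Choose the interval so long that
$$\sum_{J\in\mathcal J}e^{-cz_J/2}>8/\psi.\tag{16}$$
By (9), $T_J\ge2^{z_{J'}}T_{J'}\ge n_{J'}$ whenever $J'<J$ belong to $\mathcal J$.

*A change of measure.* Fix $J\in\mathcal J$ and put $t=t_{J-2}$. Call cell $i$ *central* if $|\theta_i|\le2^{1-J}$, and *bad* if it is central and $|\theta_i|>2^{-J}$. Let $\mathcal H$ be generated by $U$, the set of central cells, the first $t$ observations of each of these, and all variables of the other cells. By (13) and (9), a central cell satisfies
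$$\psi_i:=P(i\text{ is bad}\mid\mathcal H)\ge e^{-1/8}\,p_{J-1}\Big/\sum_{j\ge J-1}p_j\ge\psi.$$
Define $Q$ by
$$\frac{dQ}{dP}=\prod_{i\text{ central}}\frac{\mathbf 1\{i\text{ is bad}\}}{\psi_i}.$$
Then $Q=P$ on $\mathcal H$, and $U$ and the cells remain independent under $Q$.

Let $\tau_i$ be the number of observations in cell $i$ by stage $n$, truncated at $t$. Given $U$ and the other cells, it is a stopping time for $\xi_{i1},\xi_{i2},\dots$. Under either measure, let $s$ be the probability that $\tau_i=t$ given that $i$ is central.

Lemma 6, with $J-2$ in place of $J$, gives $E\tau_i\ge s\mathcal E_{L,J-2}/10$. Also $E\tau_i\ge s$, because the event $\tau_i\ge1$ is independent of cell $i$. A cell is central with probability at most $2K^2g_J/\sigma^2$, and $\sum_i\tau_i\le n$. Let $D(n)$ be the set of central cells with $\tau_i=t$. Using (10), we obtain under both $P$ and $Q$
$$E\,\#D(n)\le\frac{C_1n}{\sigma^2T_J},\tag{17}$$
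where $C_1$ depends only on $g$. We require $\sigma^2\ge8C_1$ and $\sigma^2\ge16C_1c^{-1}\log(1/\psi)$.

*Conclusion.* Suppose that (15) fails. Let $B_J$ be the event that no $W_{J'}$ occurs with $J'\in\mathcal J$, $J'<J$. Then $P(B_J)>1/2$. Let $n'$ be the largest of these $n_{J'}$, or $0$ if there is none.

The event $B_J\cap\{D(n')=\emptyset\}$ belongs to $\mathcal H$, since $2^{-J'}\ge2^{1-J}$. By (17) and $n'\le T_J$, its probability is at least $3/8$. Let $A$ be its intersection with $\{\#D(n_J)\le8C_1z_J/\sigma^2\}$. Then $Q(A)\ge1/4$ by (17). Let $A'$ be the part of $A$ on which every cell of $D(n_J)$ is bad.

For a set $d$ of cells, let $\mathcal H_d$ be generated by $\mathcal H$ and all variables of the cells in $d$. The event $A\cap\{D(n_J)=d\}$ belongs to $\mathcal H_d$, and on it $\pi_{n_J}$ is $\mathcal H_d$-measurable. Given $\mathcal H_d$, the central cells outside $d$ are independently bad with probabilities $\psi_i$. Integrating out their factors in $dQ/dP$ gives
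$$Q(A,\ D(n_J)=d)\le\psi^{-\#d}\,P(A',\ D(n_J)=d).$$
Consequently $P(A')\ge\frac14e^{-cz_J/2}$.

On $A'\cap\{D(n_J)=d\}$, every cell has $|\theta_i|>2^{-J}$ with conditional probability at least $\psi$ given $\mathcal H_d$. So $\pi_{n_J}\{|M|>2^{-J}\}$ has conditional mean at least $\psi$, and $W_J$ has conditional probability at least $\psi/2$. It follows that
$$P(B_J\cap W_J)\ge\frac\psi8\,e^{-cz_J/2}.$$
These events are disjoint for different $J$, which contradicts (16). $\square$

## 4. Main theorems

In the first three theorems, $\{r_n\}$ is any nonincreasing positive sequence tending to zero.

**THEOREM 1.** *The sequence $\{r_n\}$ is attainable on $\mathcal M_1$ if and only if $nr_n^2/\log n\to\infty$.*

PROOF. If the condition holds, then $n_{J-3}/(J4^J)\to\infty$. Use the walk with $m_J=\lceil\{n_{J-3}/(J4^J)\}^{1/2}\rceil$, and apply Lemmas 3 and 2.

For necessity we construct a random function. Let $\nu_1<\nu_2<\cdots$ be stages such that $\varepsilon_k=r_{\nu_k}$ satisfies $\varepsilon_k\le\varepsilon_{k-1}/100$, with $\varepsilon_0=1$. Put $I_1=[0,1)$. Divide $I_k$ into $N_k=\lfloor|I_k|/\varepsilon_k\rfloor$ equal cells, choose one of them, $D_k$, uniformly at random, and let $I_{k+1}$ be its middle third. The $N_k$ are deterministic, and $N_k\ge\varepsilon_{k-1}/(6\varepsilon_k)>16$.

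Let $f=2\varepsilon_k$ on $I_k\setminus D_k$. On each outer third of $D_k$ interpolate linearly between $2\varepsilon_k$ and $2\varepsilon_{k+1}$. At the common point $x_0$ of the $I_k$ put $f=0$. Then $f$ has Lipschitz constant at most $6$, is positive except at $x_0$, and is monotone on each side of $x_0$. Moreover $\{f\le\varepsilon_k\}\subset D_k$. If a process satisfies (2) in all these models with $\Delta=f$, bounded convergence gives
$$P(X_{\nu_k+1}\in D_k)\to1.\tag{18}$$

Suppose now that $nr_n^2\le B\log n$ for infinitely many $n$. Choose the $\nu_k$ among these, so sparsely that $N_k\ge\nu_k^{1/4}$. Take $M(x)=a+\operatorname{sgn}(x-x_0)f(x)$ and normal errors of variance $\sigma^2=16B$. These models belong to $\mathcal M_1$.

Given $D_1,\dots,D_{k-1}$, the function $M$ is known outside $I_k$. Compare it with the function obtained by putting $M=a$ on $I_k$. The Kullback–Leibler divergence for $\nu_k$ observations is at most $2\nu_k\varepsilon_k^2/\sigma^2\le\frac18\log\nu_k$. Fano's inequality gives
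$$P(X_{\nu_k+1}\in D_k)\le\frac{\log2+\frac18\log\nu_k}{\log N_k}\le\frac12+o(1),$$
contrary to (18). $\square$

**THEOREM 2.** *On each of $\mathcal M_2$ and $\mathcal M_3$, the sequence $\{r_n\}$ is attainable if and only if $\liminf nr_n^3>0$.*

PROOF. Assume the condition, so that $n_{J-3}\ge8^J/C$, and take a model in $\mathcal M_3$. Use trials with $l_j=J-j+1$, $m=\lceil2J/3\rceil$ and $R=1$. Writing $G_j=G_J+\sum_{i=j}^{J-1}(G_i-G_{i+1})$ and using $G_J\ge2^{-J}/C$, we get
$$8^{-J}\bar T_J\le C2^{-J}+C\sum_{i<J}(G_i-G_{i+1})(J-i+1)4^{i-J}.$$
This is summable in $J$, since $\sum(G_i-G_{i+1})\le1$. By Lemma 4(i), the numbers $8^{-J}E\zeta_J$ form a convergent series from some index on. By Lemma 4(ii), $P(\phi_J>0)\le C2^{-J/3}$ for large $J$. Markov's inequality gives (11), and Lemma 2 applies.

Conversely, suppose that $\liminf nr_n^3=0$. In the construction above choose $\nu_k$ with $\nu_k\varepsilon_k^3\le\varepsilon_{k-1}/k$. Take $M=a+f$ and standard normal errors. These models belong to $\mathcal M_2$.

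Given $D_1,\dots,D_{k-1}$, let $P_0$ refer to the function obtained by putting $M=a+2\varepsilon_k$ on $I_k$. It differs from $M$ only on $D_k$. Thus the divergence of $P_0$ from the true law is at most $2\varepsilon_k^2$ times the $P_0$-expected number of the first $\nu_k$ levels lying in $D_k$. Apply Pinsker's inequality and average over $D_k$ and the later choices. We obtain
$$P(X_{\nu_k+1}\in D_k)\le\frac1{N_k}+\Big(\frac{\nu_k\varepsilon_k^2}{N_k}\Big)^{1/2}\le\frac1{16}+\Big(\frac6k\Big)^{1/2},$$
again contrary to (18). $\square$

The next theorem assumes nothing about the signs, the continuity or the roots of $M$.

**THEOREM 3.** *Let $g$ be a profile satisfying (5). The sequence $\{r_n\}$ is attainable on $\mathcal M(g)$ if and only if (3) holds.*

PROOF. Necessity follows from Lemmas 8 and 7 with $\pi_n=\beta_n$.

Assume (3). By (9), it remains true with $n_{J-3}/T_J$ in place of $n_J/T_J$. A diagonal choice gives positive integers $m_J\to\infty$ such that
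$$\sum_Je^{-y_J}<\infty,\qquad y_J=8^{-m_J}n_{J-3}/T_J.$$
Use trials with
$$l_j=\lceil\log(eS_{0,J}/H_j)\rceil,\qquad m=m_J,\qquad R_J=\lceil y_J\rceil.$$
Then (8) holds with $\Lambda=2+\log K$, and $\bar T_J=O(T_J)$ in every model of $\mathcal M(g)$. Since $y_J\to\infty$, we have $4^{m_J}R_JT_J=o(n_{J-3})$. Lemma 5 gives (11), and Lemma 2 completes the proof. $\square$

**COROLLARY.** *Let $\mathcal M^\alpha$ denote $\mathcal M(g)$ for $g_j=2^{-\alpha j}$, and let $\rho_\alpha$ be given by (4).*

(i) *No sequence $r_n=O(\rho_\alpha(n))$ is attainable on $\mathcal M^\alpha$.*

(ii) *For every $\omega_n\to\infty$ there is one process such that $\beta_n\{\Delta>\omega_n\rho_\alpha(n)\}\to0$ with probability one, for every $\alpha>0$ and every model in $\mathcal M^\alpha$.*

PROOF. By (6), $T_J$ has order $4^J$, $4^JJ\log J$ or $2^{\alpha J}$ according as $\alpha<2$, $\alpha=2$ or $\alpha>2$. In each case $\rho_\alpha(T_J\log J)$ has order $2^{-J}$. If $r_n=O(\rho_\alpha(n))$, then $n_J=O(T_J\log J)$, and (3) fails for small $c$. This proves (i).

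For (ii), choose $\gamma_n\downarrow0$ and $m_J\uparrow\infty$ so slowly that $h_n=4^{m_{n+1}}/\gamma_n\le\min(\omega_n,n^{1/2})$ for large $n$. Use trials with
$$l_j=\lceil2\log(2+\min(j,J-j))\rceil,\qquad R_J=\lceil2\log(J+1)\rceil.$$
Then (8) holds with $\Lambda=2$, and direct summation gives $\bar T_J=O(T_J)$ for every $\alpha$. Run all the orders $J=1,2,\dots$ as in Lemma 2, but with these deterministic $\gamma_n$, cutting off the $J$th search after $2^{J^2}$ observations.

By Lemma 5, almost surely $\phi_J\to0$ and $\zeta_J\le4^{m_J}R_JT_J$ for large $J$, so only finitely many searches are cut off. By the strong law, the searches eventually receive at least $n\gamma_n/2$ of the first $n$ observations. If the search of order $J+1$ is in progress after stage $n$, then $J\le n$, and (9) gives $n/h_n\le CT_J\log J$. Since $n^{1/2}\rho_\alpha(n)$ is eventually increasing,
$$2^{-J}\le C\rho_\alpha(n/h_n)\le Ch_n^{1/2}\rho_\alpha(n)=o(\omega_n\rho_\alpha(n)).$$
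Hence the mass in question is eventually at most $\gamma_n+\phi_J$. $\square$

Finally we show that for $\alpha<2$ the distribution $\beta_n$ in (ii) cannot be replaced by a single point.

**THEOREM 4.** *Let $g$ satisfy (5). For any process and any estimates $\hat x_n$ determined measurably by $U,Y_1,\dots,Y_n$, there is a model in $\mathcal M(g)$ in which, with positive probability,*
$$|M(\hat x_n)-a|>(\log\log n/n)^{1/2}\log\log\log n\qquad\text{infinitely often}.$$

PROOF. Let $r_n$ equal the right side for large $n$. Then $n_J\le2\cdot4^J\log J\,(\log\log J)^2$ for large $J$. We verify the hypothesis of Lemma 7 for the point masses $\pi_n$ at $\hat x_n$, with $c_0=1$ and $\sigma^2=\max(4K,384)$. Let $\mathcal J=\{i^2;\ i_0\le i\le2i_0\}$, with $i_0$ large. For $J\in\mathcal J$ put
$$m=\lceil\tfrac12\log\log J\rceil,\qquad\eta=2^{-J}/m,\qquad b_k=2^km^3\sigma^24^J\quad(0\le k\le m).$$
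Now call a cell central if $|\theta_i|\le2^{2-J}$. Define $\mathcal H$ as in Lemma 8, with $b_0$ in place of $t$.

For a central cell let $\bar\xi_k$ be the mean of its first $b_k$ observations. Put
$$A_k=\{|\bar\xi_k|\ge k\eta\}\quad(0\le k\le m),\qquad A_{m+1}=\{|\theta|>2^{-J}\}.$$
We claim that, given centrality and the first $b_k$ observations,
$$P(A_{k+1}\mid\cdot\,)\ge\exp(-6m2^k)\qquad\text{on }A_k.\tag{19}$$

By symmetry assume $\bar\xi_k\ge k\eta$. The interval $[(k+2)\eta,(k+3)\eta]$ lies in the central range and meets only sets $\Theta_j$ with $j\le J+\log_2m$. By (5) and (9), its prior probability given centrality is at least $m^{-C}\ge2e^{-m}$. The likelihood at any of its points is at least $\exp\{-9\eta^2b_k/(2\sigma^2)\}=\exp(-\frac92m2^k)$ times the likelihood at any point to its left. So the posterior probability of $\theta\ge(k+2)\eta$ is at least $2\exp(-6m2^k)$.

For $k=m$ this event implies $A_{m+1}$. For $k<m$, given such a $\theta$, the next $b_k$ observations have mean at least $(k+2)\eta$ with probability at least $1/2$, and then $A_{k+1}$ holds. This proves (19).

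For central cell $i$, let $Z_{ik}$ equal $\mathbf 1_{A_{k+1}}/P(A_{k+1}\mid\cdot\,)$ on $A_k$, and $1$ elsewhere. Let $\tau_i$ be the number of its observations by stage $n_J$. Put $\kappa_i=m+1$ if it contains $\hat x_{n_J}$, and $\kappa_i=\#\{k\le m;\ b_k<\tau_i\}$ otherwise. Define
$$Z^*=\prod_{i\text{ central}}\ \prod_{k<\kappa_i}Z_{ik}.$$
The product of all the $Z_{ik}$ has conditional mean one given $\mathcal H$. The event that $(\kappa_i)$ takes a specified value $(k_i)$ depends on a central cell with $k_i\le m$ only through its first $b_{k_i}$ observations. Given these, the omitted factors of that cell have product of mean one. Summing over $(k_i)$ gives $E(Z^*\mid\mathcal H)=1$.

If $Z^*>0$, then $W_J$ occurs: the cell containing $\hat x_{n_J}$ either is not central or satisfies $A_{m+1}$. By (19), on $\{Z^*>0\}$,
$$\log Z^*\le\frac{12mn_J}{b_0}+12m2^m\le\frac{96}{\sigma^2}\log J+o(\log J)\le\frac12\log J.$$
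Therefore $P(W_J\mid\mathcal H)\ge J^{-1/2}$.

For $J'<J$ in $\mathcal J$ we have $n_{J'}\le b_0$ and $2^{-J'}\ge2^{2-J}$, so $W_{J'}\in\mathcal H$. The probability that no $W_J$ occurs is thus at most $\prod_{i=i_0}^{2i_0}(1-1/i)<1/2$. This is (15). $\square$

*Remark 1.* The searches by trials do not use the geometry of the interval. Sufficiency in Theorem 2 for $\mathcal M_3$, sufficiency in Theorem 3, and part (ii) of the Corollary hold with the same proofs on any standard probability space of levels. They also hold for responses in $R^k$, with $V$ bounding the conditional mean of $|Y-M(X)|^2$.

*Remark 2.* Relation (2) is preserved if $\beta_n$ is conditioned only on the past levels and responses, as in [15]. This follows from the theorem of Blackwell and Dubins [2]: if bounded variables $\eta_n$ tend to zero almost surely, so do their conditional expectations along any filtration.

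*Remark 3.* Our processes repeat levels, whereas Yamazoe's draws from densities. The lower bounds apply to his process, but no upper bound is claimed for it. The counterexamples in Theorems 1 and 2 have Lipschitz regression functions. Those in Theorems 3 and 4 are only measurable, and I do not claim these two lower bounds for continuous subclasses.
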